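# The Best Coordinate System for Information-Based Subdata Selection: Worst-Case Efficiency up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-based optimal subdata selection keeps the $r$ smallest and $r$ largest of $N$ observations in each of $d$ coordinates. Yu, Liu and Wang (2023) extended it to non-linear models with rank-one per-observation information, and proposed choosing the coordinates by a singular value decomposition. We determine how much any choice of coordinates can achieve, with information evaluated at a given parameter value. For $d\ge2$, the worst-case D-efficiency of the best data-dependent coordinate system is, up to absolute constants,
$$\frac1{\sqrt r}+\frac{\log d}{\min\{d,\log(N/r)\}}.$$
With $q\ge d$ directions in place of a basis, $\log d$ becomes $\log q$ and the expression is capped at one. The same order holds for T-optimality, and for A- and E-optimality once $q$ exceeds a constant multiple of $d\log d$. The attainability results concern the existence of good directions, not a fast way to find them.

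**Keywords:** Extreme values, Information matrix, Massive data, Optimality criteria, Worst-case efficiency

## 1 Introduction

When a dataset is too large to analyze, or its responses are costly to measure, inference has to rest on a small part of it. The rule that picks this part should be cheap, and it should retain nearly as much information as the best possible choice. It is therefore important to know what a simple rule can guarantee.

Available rules include leverage sampling (Ma et al., 2015), optimal subsampling (Wang et al., 2018), and information-based optimal subdata selection, or IBOSS (Wang et al., 2019; Cheng et al., 2020). IBOSS visits the covariates in turn and keeps the observations in the two tails of each. Yu et al. (2023) extended it to non-linear models by applying it to the vectors that factor the per-observation information. They noted that correlated coordinates can make the subdata nearly singular, and recommended a preliminary singular value decomposition (SVD). Their proposal makes the coordinate system a tuning parameter, which raises the question of how well the method performs when that parameter is chosen perfectly.

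Existing results do not settle this question. The general bounds of Wang et al. (2019) and Yu et al. (2023) involve the smallest eigenvalue of the correlation matrix of the selected points, which the algorithms do not control. Yang et al. (2026) give computable efficiency bounds for a given dataset, and report a D-efficiency of about 72% for IBOSS with ten normal covariates. Allen-Zhu et al. (2021) obtain nearly optimal subdata in polynomial time when the subdata size is large relative to the dimension, but they round a convex relaxation instead of selecting extremes.

The closest work on choosing directions treats one point per tail. Betke and Henk (1993) and Kumar and Yıldırım (2005) take extreme points in successive directions to approximate volumes and enclosing ellipsoids. In that case the argument of Dvoretzky and Rogers (1950) gives a constant D-efficiency. A tail containing many points is different, because a direction aimed at one informative point may fill the rest of the tail with poor ones. To our knowledge, this loss has not been determined.

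This paper makes three contributions. First, we construct data on which every choice of directions has efficiency at most of the order given in the abstract, under the A-, D-, E- and T-criteria simultaneously. Second, we show that this order is attainable on every full-rank dataset. A single basis suffices for the D- or T-criterion, and a constant multiple of $d\log d$ directions suffices for the A- or E-criterion. Third, we show that directions determined by the full-data information matrix, including the SVD directions, can give singular subdata even when the best basis has constant D-efficiency.

Sections 2 and 3 give the framework and the criteria. Section 4 describes the selection method, Section 5 states the main results, and Section 6 gives examples. Proofs are in the Appendix.

## 2 The framework

Consider independent observations $(x_i,y_i)$, $i=1,\dots,N$, from a regression model with parameter $\theta\in\mathbb R^d$, where $d\ge2$. As in Yu et al. (2023), the Fisher information of observation $i$ is assumed to have the form $z_iz_i^\top$ with $z_i=z(x_i,\theta)$. In a generalized linear model, $z_i=w(x_i^\top\theta)x_i$ for a known function $w$.

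We fix $\theta$, which may be the true value or a pilot estimate. The matrix $Z=(z_1,\dots,z_N)^\top$ is treated as an arbitrary matrix of rank $d$. A subdata set $S\subseteq\{1,\dots,N\}$ has information matrix
$$\mathcal I(S)=\sum_{i\in S}z_iz_i^\top .$$

We write $\preceq$ for the Loewner order, $I_d$ for the identity matrix, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

## 3 Optimality criteria

The four criteria are (Pukelsheim, 2006)
$$\psi_E(M)=\lambda_{\min}(M),\quad \psi_A(M)=\frac{d}{\operatorname{tr}M^{-1}},\quad \psi_D(M)=(\det M)^{1/d},\quad \psi_T(M)=\frac{\operatorname{tr}M}{d}.$$
The first three are zero when $M$ is singular, while $\psi_T$ is always given by the trace. All four are increasing in the Loewner order and homogeneous of degree one, and
$$\psi_E\le\psi_A\le\psi_D\le\psi_T. \tag{1}$$

The efficiency of a set $S$ of size $n$ is
$$\operatorname{eff}_\psi(S)=\frac{\psi(\mathcal I(S))}{\max_{|S^*|=n}\psi(\mathcal I(S^*))}.$$

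## 4 The selection method

Throughout, $q\ge d$ and $r\ge1$ are integers, and $n=2qr\le N$.

**Algorithm 1** Let $a_1,\dots,a_q$ be nonzero vectors in $\mathbb R^d$.

1. Start with $S=\varnothing$.
2. For $j=1,\dots,q$, sort the indices $i\notin S$ by $a_j^\top z_i$, breaking ties by index. Add the first $r$ and the last $r$ to $S$.
3. Return $S=S(a_1,\dots,a_q)$.

We call each iteration a *step*. When $q=d$ and the $a_j$ are linearly independent, this is IBOSS in a new coordinate system. The standard basis gives Algorithm 1 of Yu et al. (2023), and the right singular vectors of $Z$ give their Algorithm 2.

Both choices depend on the data only through $Z^\top Z$. No such choice, even a randomized one, has a worst-case guarantee under the A-, D- or E-criterion as $N$ grows.

**Proposition 1** *Let $\Sigma$ be positive definite, $0<\alpha<1$ and $N\ge3nq^2d^2/\alpha^2$. For any joint distribution of nonzero directions $a_1,\dots,a_q$, there is a matrix $Z$ with $Z^\top Z=\Sigma$ such that $\mathcal I(S(a_1,\dots,a_q))$ has rank one with probability at least $1-\alpha$.*

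We therefore let the directions depend on all of $Z$, and study
$$e_\psi=e_\psi(d,q,r,N)=\inf_Z\ \max_{a_1,\dots,a_q}\ \operatorname{eff}_\psi\{S(a_1,\dots,a_q)\}, \tag{2}$$
where the infimum is over $N\times d$ matrices of rank $d$. This is the best guarantee that any method of choosing directions can offer.

## 5 Worst-case analysis

Define
$$\Lambda=\min\{d,\log(N/r)\},\qquad \gamma=\min\Big\{1,\ \frac1{\sqrt r}+\frac{\log q}{\Lambda}\Big\}. \tag{3}$$
The first theorem limits every choice of directions.

**Theorem 2** *For all $q\ge d\ge2$, $r\ge1$ and $N\ge n=2qr$, there is an $N\times d$ matrix $Z$ of rank $d$ such that every output $S$ of Algorithm 1 satisfies*
$$\psi_T(\mathcal I(S))\le648\,\gamma\max_{|S^*|=n}\psi_E(\mathcal I(S^*)).$$
*By (1), its A-, D-, E- and T-efficiencies are all at most $648\gamma$.*

The construction starts from long vectors that form an excellent subdata set. It adds decoys, each equal to twice a signed average of $k$ long vectors. Cancellation makes the decoys short. Yet in every direction, some decoy is more extreme than all but $k/2$ of the long vectors.

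The next theorem shows that, for the D- and T-criteria, no dataset is worse by more than a constant factor.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For all $q\ge d\ge2$, $r\ge1$ and $N\ge2qr$, every $Z$ of rank $d$, and each $\psi\in\{\psi_D,\psi_T\}$, there are directions such that*
$$\operatorname{eff}_\psi\{S(a_1,\dots,a_q)\}\ge c\gamma .$$
*The vectors $a_1,\dots,a_d$ can be chosen to form a basis.*

With a logarithmic factor more directions, the comparison holds in the Loewner order.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. In the setting of Theorem 3, suppose that $q\ge Cd\log d$. For every set $S^*$ of size $n$ with $\mathcal I(S^*)$ nonsingular, there are directions such that*
$$\mathcal I(S(a_1,\dots,a_q))\succeq c\gamma\,\mathcal I(S^*).$$

Taking $S^*$ to be A- or E-optimal and combining the three theorems determines the order of (2).

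**Corollary 5** *There are absolute constants $c,C>0$ such that*
$$c\gamma\le e_\psi\le648\gamma$$
*for the D- and T-criteria whenever $q\ge d$, and for the A- and E-criteria whenever $q\ge Cd\log d$.*

**Remark 1** Let $q=d$. Along a sequence of problem sizes, the best basis has a D-efficiency guarantee bounded away from zero if and only if
$$\min\Big\{r,\ d,\ \frac{\log(N/n)}{\log d}\Big\}$$
stays bounded. The guarantee never falls below order $(\log d)/d$, however large $N$ is. No condition on the correlations of the selected points is needed.

**Remark 2** Extra directions help only logarithmically. If $r\to\infty$, a constant guarantee requires $\log q$ to be at least a constant multiple of $\min\{d,\log(N/r)\}$.

**Remark 3** The proofs of Theorems 3 and 4 use optimal or target subdata to construct the directions, so they do not supply a fast algorithm. The constants have not been optimized.

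## 6 Examples

**Example 1 (Generalized linear models)** The data in Theorem 2 occur in logistic and Poisson regression without an intercept, at every value of $\theta$. In both models $w$ is continuous and positive. For small $\varepsilon>0$, the intermediate value theorem gives $t_i>0$ with $t_iw(t_iz_i^\top\theta)=\varepsilon$ for every $i$. The covariates $x_i=t_iz_i$ then induce the matrix $\varepsilon Z$, which has the same efficiencies as $Z$. The loss therefore persists with a perfect pilot estimate.

**Example 2 (The SVD basis)** Let $q=d$ and $N=12nd^4$. Apply Proposition 1 with $\alpha=1/2$, a matrix $\Sigma$ with distinct eigenvalues, and its eigenvectors as the directions. These directions are nonrandom, and their signs play no role in the proof. Hence the SVD basis returns singular subdata. However, $N/r=24d^5\le d^{10}$ gives $\gamma\ge1/10$. By Theorem 3, another basis has constant D-efficiency on the same data.

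**Example 3 (One basis is not enough for E-optimality)** Let $q=d$ and $N=2n(d+1)$, so that again $\gamma\ge1/10$. Take the vertices $v_1,\dots,v_{d+1}$ of a centered regular simplex, scaled so that $\sum_lv_lv_l^\top=I_d$. List $n$ copies of each of
$$v_1,\dots,v_{d+1},-v_{d+1},\dots,-v_1$$
in this order.

Negation reverses the order of these groups, so each step selects $r$ copies of some $v_l$ and $r$ copies of $-v_l$. Thus $\mathcal I(S)$ is either singular or equal to $2r(I_d-v_lv_l^\top)$ for some $l$. In both cases its smallest eigenvalue is at most $2r/(d+1)$. Taking $r$ copies of every $v_l$ uses at most $n$ points and gives $rI_d$. Every basis therefore has E-efficiency at most $2/(d+1)$, and Theorem 4 fails for $q=d$. We do not determine the orders of $e_A$ and $e_E$ for $d\le q<Cd\log d$.

## Appendix A Proofs

The substitution $z_i\mapsto Lz_i$, $a_j\mapsto L^{-\top}a_j$, with $L$ invertible, leaves the selected set unchanged. It also preserves D-efficiencies and Loewner comparisons. We use it to normalize matrices to $I_d$.

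Before any step, at most $n-2r$ points have been selected. Hence a vector that appears $n$ times in the data has at least $2r$ unselected copies at every step.

### A.1 Proof of Proposition 1

*Proof* We may assume $\Sigma=I_d$ and $\|a_j\|=1$. For $v$ uniform on the unit sphere and any unit vector $a$, we have $P(|a^\top v|\le\varepsilon)\le\varepsilon\sqrt d$. Set $\varepsilon=\alpha/(q\sqrt d)$. By a union bound and averaging over $v$, there is a fixed unit vector $v$ with
$$P\big(\min_j|a_j^\top v|>\varepsilon\big)\ge1-\alpha.$$

Complete $v$ to an orthonormal basis $v,u_2,\dots,u_d$, and put $h=\lfloor(N-2n)/(d-1)\rfloor$. Then $h\ge N/d-1\ge2n/\varepsilon^2$. Let the data consist of $n$ copies of each of $\pm v/\sqrt{2n}$, together with $h$ copies of each $u_l/\sqrt h$, and fill any remaining rows with zeros. Then $Z^\top Z=I_d$.

On the event above, $|a_j^\top v|/\sqrt{2n}>1/\sqrt h$ for all $j$. Every step therefore selects only multiples of $v$. □

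### A.2 Proof of Theorem 2

*Proof* If $\gamma>1/64$, let the rows of $Z$ cycle through the standard basis. Every $S$ of size $n$ has $\psi_T=n/d$, and the first $n$ rows have $\psi_E\ge n/(2d)$. The claim follows in this case.

Now suppose $\gamma\le1/64$, and put $k=\lfloor1/(8\gamma)\rfloor$ and $m=qk^2$. By (3),
$$k\ge8,\qquad k\ge\frac1{9\gamma},\qquad k^2\le r,\qquad 8k\log q\le\Lambda. \tag{A.1}$$
In particular, $k\le d\le q$, $d>44$ and $2m\le q^4$.

*Long vectors.* We claim that there are $v_1,\dots,v_m\in\mathbb R^d$ with
$$\sum_{i=1}^mv_iv_i^\top\succeq\frac m2I_d,\qquad\|v_i\|^2\le4d,\qquad\Big\|\sum_{i\in J}\epsilon_iv_i\Big\|^2\le4kd \tag{A.2}$$
for all $i$, all sets $J$ of size $k$, and all signs $\epsilon_i$.

Draw the $v_i$ independently from $N(0,I_d)$. The smallest singular value of an $m\times d$ standard normal matrix is below $\sqrt m-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\sqrt m/8$. Since $\sqrt d\le\sqrt m/8$, the first property fails with probability at most $e^{-m/128}\le e^{-1}$.

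The other properties involve at most $m+(2m)^k\le2q^{4k}\le2e^{d/2}$ events. By Chernoff's bound, each fails with probability
$$P(\chi^2_d>4d)\le(4e^{-3})^{d/2}\le e^{-0.8d}.$$
Since $e^{-1}+2e^{-0.3d}<1$, the claim holds.

*The data.* Include $\rho=\lfloor2r/k^2\rfloor$ copies of each $v_i$. The number $m\rho$ of these long points lies in $[n/2,n]$. Also include $n$ copies of each decoy
$$\frac2k\sum_{i\in J}\epsilon_iv_i,\qquad|J|=k,\quad\epsilon_i\in\{-1,1\}.$$
By (A.1), the number of rows used is at most
$$n(1+q^{4k})\le rq^{4k+3}\le rq^{8k}\le N.$$
Fill the remaining rows with zeros. Any set $S^*$ of size $n$ containing all the long points satisfies
$$\psi_E(\mathcal I(S^*))\ge m\rho/2\ge n/4. \tag{A.3}$$

*The selected points.* Consider a step in a direction $a\ne0$. Let $\sigma>0$ be the sum of the $k$ largest values of $|a^\top v_i|$, $i=1,\dots,m$. Some decoy has projection $2\sigma/k$, and its negative is also a decoy. Both have at least $2r$ unselected copies. Therefore every point selected in this step satisfies $|a^\top z|\ge2\sigma/k$.

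By the definition of $\sigma$, at most $k/2$ of the $v_i$ satisfy this inequality. The step thus selects at most $k\rho/2\le r/k$ long points. By (A.2), every point that is not long has squared norm at most $16d/k$. Hence
$$\operatorname{tr}\mathcal I(S)\le q\cdot\frac rk\cdot4d+n\cdot\frac{16d}k=\frac{18nd}k.$$
With (A.3), this gives $\psi_T(\mathcal I(S))/\psi_E(\mathcal I(S^*))\le72/k\le648\gamma$. □

### A.3 Proof of Theorem 3

We need two lemmas. Let $U$ be the set of unselected indices, with $|U|\ge2r$. Call $B\subseteq U$ an *$a$-block* if it consists of the first $r$ and last $r$ indices in some ordering of $U$ by nondecreasing $a^\top z_i$.

If $i\in U\setminus B$, then at least $r$ indices $j\in B$ satisfy $|a^\top z_j|\ge|a^\top z_i|$. Consequently,
$$a^\top\mathcal I(B)a\ge a^\top\mathcal I(F)a\qquad\text{for all }F\subseteq U\text{ with }|F|\le r. \tag{A.4}$$
To see this, apply the observation to the element of $F\setminus B$ with the largest absolute projection. At least $r-|F\cap B|\ge|F\setminus B|$ of the resulting indices lie outside $F$, and they compensate for $F\setminus B$.

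Every $a'$-block is an $a$-block when $a'$ is close enough to $a$, because strict inequalities between projections persist. Each guarantee below holds for all $a$-blocks. We may therefore perturb each direction when it is chosen, so that all directions are nonzero and the first $d$ are linearly independent.

Put
$$\eta=\frac{\gamma}{720\,q}.$$

**Lemma A.1** *Let $H\succeq0$, and let $J\subseteq U$ with $|J|\le n$. There is a vector $a$ such that every $a$-block $B$ satisfies*
$$\operatorname{tr}\{H\mathcal I(B)\}\ge\eta\operatorname{tr}\{H\mathcal I(J)\}.$$

The logarithmic gain in this lemma is related in spirit to the super-Gaussian directions of Klartag (2017), although we do not use his theorem.

*Proof* Write $p_i=H^{1/2}z_i$ and $\mathcal E(F)=\sum_{i\in F}\|p_i\|^2$. We take $a=H^{1/2}g$, so that $a^\top z_i=g^\top p_i$.

We may replace $J$ by the $\min(n,|U|)$ indices in $U$ with the largest $\|p_i\|$. Let $b=\mathcal E(J)/n$, and assume $b>0$, since otherwise there is nothing to prove. Indices in $U\setminus J$ have $\|p_i\|^2\le b$, so $\mathcal E(U)\le Nb$. We give three choices of $g$.

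*First choice.* Let $k=\lceil\sqrt r\rceil$. Let $F$ consist of the $k$ indices in $J$ with the largest norms, omitting zero vectors. Then $\mathcal E(F)\ge kb$. With independent standard normal $\xi_i$, set
$$g=\sum_{i\in F}\xi_i\frac{p_i}{\|p_i\|},\qquad F'=\{i\in F:|g^\top p_i|\ge\|p_i\|/2\}.$$
For $i\in F$, the variable $g^\top p_i$ is centered normal with variance at least $\|p_i\|^2$, so $P(i\in F')\ge0.6$. Markov's inequality gives $P(\|g\|^2>10k)\le0.1$. By averaging, some realization has $\|g\|^2\le10k$ and $\mathcal E(F')\ge kb/2$.

Fix this realization and an $a$-block $B$. If $i\in F'\setminus B$, then $r$ members $j$ of $B$ satisfy $|g^\top p_j|\ge\|p_i\|/2$. Therefore $\mathcal E(B)\ge r\|p_i\|^2/(40k)$. Summing over at most $k$ such indices $i$, and using $k^2\le4r$, gives $\mathcal E(F'\setminus B)\le160\,\mathcal E(B)$. Hence $kb/2\le161\,\mathcal E(B)$, and
$$\mathcal E(B)\ge\frac{rb}{322\sqrt r}. \tag{A.5}$$

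*Preparation for the other choices.* Let $g\sim N(0,I_d)$, $\xi\sim N(0,1)$ and $\tau=\sqrt{\min\{d,\log q\}}$. Since $(\tau+x)^2/2\le\tau^2+x^2$,
$$\beta:=P(|\xi|\ge\tau)\ge\frac{2e^{-\tau^2}}{\sqrt{2\pi}}\int_0^\infty e^{-x^2}dx=\frac{e^{-\tau^2}}{\sqrt2}\ge\frac1{2q}.$$
Thus $\beta n\ge r$. Define
$$G=\{i\in J:p_i\ne0,\ |g^\top p_i|\ge\tau\|p_i\|\},\qquad V=r+|G|,\qquad X=\frac{r\tau^2\mathcal E(G)}V.$$
Apply (A.4) to the $\min(r,|G|)$ members of $G$ with the largest absolute projections. This gives
$$\sum_{i\in B}(g^\top p_i)^2\ge X \tag{A.6}$$
for every $a$-block $B$. Also, $E(VX)=r\tau^2\beta nb$ and $EV\le2\beta n$.

*Second choice.* The standard bound on Mills' ratio gives $E(\xi^2\mid|\xi|\ge\tau)\le\tau^2+2$. Splitting $g$ into its component along $p_i$ and the orthogonal remainder, we obtain
$$E(V\|g\|^2)\le rd+\beta n(d+\tau^2+1)\le4d\beta n.$$
Comparing this with $E(VX)$ shows that some realization has $X/\|g\|^2\ge r\tau^2b/(4d)$. For this $g$, (A.6) and the Cauchy–Schwarz inequality give
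$$\mathcal E(B)\ge\frac{rb\,\tau^2}{4d}. \tag{A.7}$$

*Third choice.* Let $L=8\log(N/r)$ and
$$R=\sum_{i\in U}\big\{(g^\top p_i)^2-L\|p_i\|^2\big\}_+.$$
By (A.6), $L\,\mathcal E(B)\ge X-R$. Since $E(\xi^2-L)_+\le2e^{-L/2}$, $V\le2n\le2N$ and $N\ge4r$,
$$E(VR)\le4N^2b\,(r/N)^4\le r^2b/4\le E(VX)/2.$$
The last inequality uses $\beta n\ge r$ and $\tau^2\ge\log2$. It follows that $E\{V(X-R)\}/EV\ge r\tau^2b/4$, so some realization has $X-R\ge r\tau^2b/4$. For this $g$,
$$\mathcal E(B)\ge\frac{rb\,\tau^2}{32\log(N/r)}. \tag{A.8}$$

Finally, $\Lambda\le d$ implies $\gamma\le r^{-1/2}+\tau^2/\Lambda$. The best of (A.5), (A.7) and (A.8) therefore gives
$$\mathcal E(B)\ge\frac{\gamma rb}{354}=\frac{\gamma\,\mathcal E(J)}{708\,q}\ge\eta\,\mathcal E(J).\qquad\square$$

For a subspace $W$, let $P_W$ be the orthogonal projection onto $W$. The compression $M|_W$ is $P_WMP_W$, regarded as an operator on $W$.

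**Lemma A.2** *Let $0\preceq M_1\preceq\dots\preceq M_d\preceq M$. Let $u_1,\dots,u_d$ be an orthonormal basis, and put $W_l=\operatorname{span}(u_l,\dots,u_d)$. If each $u_l$ is an eigenvector of $M_l|_{W_l}$ with eigenvalue $\lambda_l$, then $\det M\ge\prod_l\lambda_l$.*

*Proof* We have $M\succeq M_1\succeq\lambda_1u_1u_1^\top$. In the basis $u_1,\dots,u_d$, the determinant is affine in the first diagonal entry, so
$$\det M=\det(M-\lambda_1u_1u_1^\top)+\lambda_1\det(M|_{W_2})\ge\lambda_1\det(M|_{W_2}).$$
Induction on the dimension, applied to the compressions to $W_2$, completes the proof. □

*Proof of Theorem 3* Let $S^*$ be optimal for the criterion in question. Throughout, $S$ denotes the current selected set, and we use
$$\mathcal I(S^*\setminus S)\succeq\mathcal I(S^*)-\mathcal I(S). \tag{A.9}$$
Every application of Lemma A.1 has $J=S^*\setminus S$.

For the T-criterion, apply the lemma with $H=I_d$ at every step. By (A.9), the final efficiency is at least $1-(1-\eta)^q\ge\eta q/2=\gamma/1440$.

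For the D-criterion, normalize $\mathcal I(S^*)=I_d$. We first show that $d$ steps can achieve
$$\psi_D(\mathcal I(S))\ge\frac{\eta d}{66}\,\psi_D(\mathcal I(S^*)). \tag{A.10}$$
The argument adapts the successive projections of Dvoretzky and Rogers (1950) to blocks. A block may have rank one, so we must account for at least one new dimension per step on average.

*The first $d$ steps.* Put $t_k=\eta k/24\le1/2$ for $k=1,\dots,d$. We maintain a subspace $W$, initially $\mathbb R^d$. To *remove* a unit eigenvector $u$ of $\mathcal I(S)|_W$ means to record its eigenvalue and replace $W$ by $W\cap u^\perp$.

The construction proceeds in rounds. At the start of each round, at most $d-\dim W$ steps will have been used. Suppose a round starts with $\dim W=k\ge1$, and write $t=t_k$.

*Case 1: some unit $u\in W$ and some set $F$ of at most $r$ unselected indices satisfy $u^\top\mathcal I(F)u\ge t$.* Take a step in direction $u$. By (A.4), the largest eigenvalue of $\mathcal I(S)|_W$ is now at least $t$. Remove a corresponding eigenvector and end the round. This uses one step and removes one dimension.

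*Case 2: no such $u$ and $F$ exist.* Then every set $B$ of $2r$ unselected indices satisfies
$$\lambda_{\max}(\mathcal I(B)|_W)\le2t. \tag{A.11}$$
This remains true as $S$ grows and $W$ shrinks. Repeat the following two operations.

1. Remove eigenvectors with eigenvalue at least $t$ until none remains.
2. If $\dim W\le k/2$, end the round. Otherwise take the step given by Lemma A.1 with $H=P_W$.

Just before each step, $\dim W>k/2$ and all eigenvalues of $\mathcal I(S)|_W$ are below $t\le1/2$. By (A.9),
$$\operatorname{tr}\{P_W\mathcal I(S^*\setminus S)\}\ge(1-t)\dim W\ge k/4.$$
The step therefore raises $\operatorname{tr}(\mathcal I(S)|_W)$ by at least $\eta k/4=6t$. By (A.11), all eigenvalues of the compression are below $3t$ just after the step.

Let $Q$ be the trace of the current compression plus the sum of the eigenvalues recorded since the first step of this round. Removals after that first step leave $Q$ unchanged, and each step raises $Q$ by at least $6t$. On the other hand, $Q$ is a sum of at most $k$ numbers, each below $3t$. After $h\ge1$ steps we thus have $6th<3tk$, that is, $h<k/2$.

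Hence the round ends after fewer than $k/2$ steps, having removed at least $k/2$ dimensions. The same bound shows that at most $d-1$ steps have been used in total whenever a new step is requested. So enough unselected points are always available.

In both cases, the bound on the number of steps is preserved. An eigenvalue recorded when $\dim W=k'$ is at least $t_k\ge t_{k'}$. When $W=\{0\}$, at most $d$ steps have been used, and Lemma A.2 gives
$$\det\mathcal I(S)\ge\prod_{k=1}^dt_k=(\eta/24)^d\,d!\ge\Big(\frac{\eta d}{24e}\Big)^d.$$
Add arbitrary steps, if necessary, to reach exactly $d$. Since $24e<66$, this proves (A.10).

*The remaining $q-d$ steps.* Write $M=\mathcal I(S)$ and $D=\psi_D(M)$, and apply Lemma A.1 with $H=M^{-1}$. If $D\le1/2$, then (A.9) and the inequality of means give
$$\operatorname{tr}\{M^{-1}\mathcal I(B)\}\ge\eta(\operatorname{tr}M^{-1}-d)\ge\frac{\eta d}{2D}=:x.$$
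By (A.10), $x\le33$, so $\log(1+x)\ge x/10$. The step multiplies $\det M$ by at least $1+x$. It therefore raises $D$ by at least $Dx/(10d)=\eta/20$.

After all $q$ steps, $D\ge\min\{1/2,\eta q/66\}=\gamma/47520$. □

### A.4 Proof of Theorem 4

We use the lower barrier of Batson et al. (2012). Lemma A.1 gives no upper bound on the size of a block, so a step may fail to advance the barrier. We bound the number of such steps through the determinant.

*Proof* Normalize $\mathcal I(S^*)=I_d$, and let $\Delta=\max_{|F|=n}\psi_D(\mathcal I(F))$. Spend the first $d$ steps as in (A.10), using a D-optimal set as the target. Since $\gamma d\ge\log2$, the resulting information matrix $M_0$ satisfies
$$\psi_D(M_0)\ge\frac{\Delta}{C_1q} \tag{A.12}$$
for an absolute constant $C_1\ge1$.

From now on, write $A=\mathcal I(S)-\ell I_d$, where initially $\ell=-\eta d$. We maintain
$$A\succ0,\qquad\operatorname{tr}A^{-1}\le1/\eta. \tag{A.13}$$
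These conditions hold initially, and they imply $A\succeq\eta I_d$.

At each remaining step, apply Lemma A.1 with $H=A^{-2}$ and $J=S^*\setminus S$. Let $K=\mathcal I(B)$ be the information added. Call the step *regular* if $\operatorname{tr}(A^{-1}K)\le1$. After a regular step, increase $\ell$ by $\eta/8$, and otherwise leave it unchanged. Thus $\ell\le\eta q/8\le1/4$ throughout.

*Steps that are not regular.* Such a step preserves (A.13) and raises $\log\det A$ by at least $\log2$.

*Regular steps.* The new matrix is $A_+=A+K-(\eta/8)I_d\succ0$. For $\lambda\ge\eta$,
$$\frac1{\lambda-\eta/8}\le\frac1\lambda+\frac\eta{7\lambda^2}.$$
The ordered eigenvalues of $A+K$ are at least those of $A$, so
$$\operatorname{tr}A_+^{-1}\le\operatorname{tr}(A+K)^{-1}+\frac\eta7\operatorname{tr}A^{-2}. \tag{A.14}$$
If $\operatorname{tr}A^{-1}\le1/(2\eta)$, the right side is at most $1/(2\eta)+1/(28\eta)$, and (A.13) is preserved.

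Otherwise, $\operatorname{tr}A^{-2}\ge(\operatorname{tr}A^{-1})^2/d\ge4\operatorname{tr}A^{-1}$, because $\eta d\le1/8$. Lemma A.1 and (A.9) then give
$$\operatorname{tr}(A^{-2}K)\ge\eta\big\{(1-\ell)\operatorname{tr}A^{-2}-\operatorname{tr}A^{-1}\big\}\ge\frac\eta2\operatorname{tr}A^{-2}.$$
By regularity, $Y=A^{-1/2}KA^{-1/2}$ satisfies $0\preceq Y\preceq I_d$, so $(I_d+Y)^{-1}\preceq I_d-Y/2$. Hence
$$\operatorname{tr}(A+K)^{-1}\le\operatorname{tr}A^{-1}-\frac12\operatorname{tr}(A^{-2}K)\le\operatorname{tr}A^{-1}-\frac\eta4\operatorname{tr}A^{-2}.$$
By (A.14), condition (A.13) is preserved in this case too.

In either case, concavity of the logarithm gives
$$\log\det A_+\ge\log\det(A+K)-\frac\eta8\operatorname{tr}A_+^{-1}\ge\log\det A-\frac18.$$

*Counting the regular steps.* Initially $A\succeq M_0$. At the end,
$$A\preceq\mathcal I(S)+I_d\preceq2\,\mathcal I(S\cup S^*).$$
Let $n'=|S\cup S^*|\le2n$. By the Cauchy–Binet formula, a uniformly random $n$-subset $F$ of $S\cup S^*$ satisfies
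$$E\det\mathcal I(F)=\det\mathcal I(S\cup S^*)\prod_{j=0}^{d-1}\frac{n-j}{n'-j}\ge4^{-d}\det\mathcal I(S\cup S^*),$$
where we used $n\ge2d$. Thus the final $A$ has $\psi_D(A)\le8\Delta$. By (A.12), the total increase of $\log\det A$ is at most $d\log(8C_1q)$.

If fewer than $q/2$ steps were regular, we would have
$$(q/2-d)\log2-q/16\le d\log(8C_1q),$$
and hence $q\le4d\log(16C_1q)$. This is false for $q\ge Cd\log d$ when $C$ is a large enough absolute constant. We also take $C$ large enough that $q\ge32d$.

At least $q/2$ steps are therefore regular, and at the end
$$\ell\ge\frac{\eta q}{16}-\eta d\ge\frac{\eta q}{32}.$$
Since $A\succ0$, we conclude that $\mathcal I(S)\succeq\ell I_d\succeq(\gamma/23040)\,\mathcal I(S^*)$. □
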